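# Picking the Best Expert from a Sequence in a Changing World

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the search for a good expert when experts are tested one at a time, no expert can be retested, and the difficulty of the trials changes arbitrarily from day to day. Neither the difficulties nor the distribution of error rates is known, so a good record may indicate a good expert or only an easy stretch of days. Let $b_n$ be the expected error rate of the best of $n$ experts. For all $2\le n\le t/2$, we prove that the smallest excess over $b_n$ that $t$ trials can guarantee is of order
$$\frac{\ln n}{\ln t\,\ln (t/n)}.$$

Two algorithms achieve this bound. The first uses a test of fixed length and handles small $n$. The second uses a sequential test and comes within $\epsilon$ of $b_n$ with $2^{O(1/\epsilon)}$ trials per expert, however large $n$ is. Sequential testing is essential: a schedule fixed in advance can be held a constant above $b_n$ once $n\ge t^{2/3+\gamma}$.

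## 1 Introduction

Imagine that you try out stock brokers one after another. Each manages your money until you dismiss him, none will audition twice, and at the end you hire one. One broker did well in the spring and another did badly in the fall. But the market was different in the two seasons, and you have no model of the market. Can you still find a good broker?

Bergman & Rivest (1995) posed this problem for a world that does not change. Their yardstick is $b_n$, the expected error rate you would get by inspecting $n$ experts whose error rates were visible. With $t$ trials they reach $b_{t/\ln^2 t}+O(1/\sqrt{\ln t})$. The unchanging case has since been studied in depth under the names of infinite-armed and streaming bandits (see Carpentier & Valko (2015), Jamieson, Haas & Recht (2016), Assadi & Wang (2020), and Gong & Sellke (2023)). These algorithms rely on comparing records earned at different times.

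We let each day add its own unknown amount to every expert's probability of error. Such common shifts have been studied for testers who may move back and forth among the experts (Srisawad, Branke & Tran-Thanh 2024, Zierahn et al. 2026). With that freedom the shifts do little harm. You can decide at random each day between a candidate and a newcomer, which estimates the candidate's merit without bias. Doing so for $n$ candidates gives $b_n+O(\sqrt{n\ln n/t})$.

When each expert gets a single unbroken stretch of days, his merit is confounded with their difficulty. Your only protection is that the world does not know when you will change experts. Randomizing the date of a change is an old device (Edgington 1975). It is also known that a bounded sequence cannot fluctuate strongly on all time scales at once (Drucker 2013, Qiao & Valiant 2019). But picking one good expert out of $n$ demands very rare false alarms, and examining nearly $t$ experts demands very short tests.

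We show that these demands can be met, and we determine the cost. Section 3 states the main result and gives an algorithm for small $n$. Section 4 gives a sequential algorithm for large $n$. Section 5 proves that nothing does better, and that fixed schedules do far worse.

There is a close connection with private counting. Our lower bound uses the tree noise of Dwork et al. (2010) and Chan, Shi & Song (2011). Bairaktari, Dahl & Larsen (2026) and Harrison & Leeman (2026) recently proved that the $\ln^2 t$ error of that noise is optimal. The two ideas behind our Lemma 2 also appear in their proofs: fluctuations add up along a path in a tree, and a step can be exposed by evidence gathered down the tree. Those papers do not consider selection or sequential testing.

## 2 An AI Application: Learning Rules While the World Changes

Bergman and Rivest were motivated by a learner that generates predictive rules and tries them out in turn. Suppose that this learner is a robot. Its predictions fail partly because its rules are imperfect, and partly because of poor light, worn parts, or interference by others. The second kind of failure varies over time in ways the robot cannot yet describe, since it is still learning its model of the world.

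If these disturbances add equally to the error of every rule, we have the problem of this paper. A learner that ignores them will keep whichever rule it tried during the best conditions.

## 3 Finding Good Experts When the Difficulty Is Unknown

We represent experts by coins whose error rates $r_1,r_2,\ldots$ are drawn independently from an unknown distribution $F$ on $[0,1]$. Thus $b_n=E\min(r_1,\ldots,r_n)$. There are $t$ days, with unknown difficulties $d_1,\ldots,d_t$ fixed in advance. A coin of rate $r$ flipped on day $s$ fails with probability $r+d_s$, independently of other flips. We require only that $r+d_s\in[0,1]$ for all $r$ in the support of $F$.

Each day the algorithm flips either the previous day's coin or a new one. At the end it may output any coin. Define
$$\rho(n,t)=\inf_{\text{algorithms}}\ \sup_{F,d}\ \big(E[r_{\rm out}]-b_n\big),$$
where algorithms may be randomized and may depend on $n$ and $t$. Our main result is the following.

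**Theorem 1** *There are absolute constants $c,C>0$ such that, for all $2\le n\le t/2$,*
$$c\,\frac{\ln n}{\ln t\,\ln(t/n)}\ \le\ \rho(n,t)\ \le\ C\,\frac{\ln n}{\ln t\,\ln(t/n)}.$$

The excess is thus of order $1/\ln^2t$ for fixed $n$, of order $1/\ln t$ for $n=\sqrt t$, and of order $1/\ln\ln t$ for Bergman and Rivest's choice $n=t/\ln^2t$. Equivalently, for small $\epsilon$, reaching $b_n+\epsilon$ takes
$$t=n\exp\Big(\Theta\big(\min\{1/\epsilon,\ \sqrt{(\ln n)/\epsilon}\}\big)\Big)$$
trials. Theorem 1 follows from Theorems 2, 3 and 4 below.

We first fix some notation. Let $\bar r$ be the mean of $F$, and call $a=\bar r-r$ the *advantage* of a coin. Advantages lie in an interval of length 1, and $E\max(a_1,\ldots,a_n)=\bar r-b_n$. Put $f_s=\bar r+d_s\in[0,1]$. A *control* is a new coin flipped only once; on day $s$ it fails with probability $f_s$. If we flip controls before day $T$ and one *candidate* of advantage $a$ from day $T$ on, the record $y$ of failures has mean
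$$f^T_s=f_s-a\,\mathbf 1[s\ge T].$$

Given an integer offset $g$, the *cells* of level $k$ are the intervals $\{g+j8^k+1,\ldots,g+(j+1)8^k\}$. A cell of positive level has eight children, in positions $0,\ldots,7$. We write $I+i$ for the cell $i$ places after $I$ on the same level. For a sequence $x$, let $x(I)$ be its average over $I$, and call $\Delta x(I)=x(I-1)-x(I+1)$ its *drop* across $I$. Then
$$\Delta f^T(I)=\begin{cases}\Delta f(I)+a&\text{if }T\in I,\\ \Delta f(I)&\text{if $T$ is in none of }I-1,\ I,\ I+1.\end{cases}\tag{1}$$

We use Hoeffding's inequality and the entropy inequality, which says that for distributions $\mu,P$ and a bounded variable $X$,
$$\ln E_P\,e^X\ \ge\ E_\mu X-\mathrm{KL}(\mu\|P).\tag{2}$$

Both algorithms rest on the fact that, whatever $f$ is, it is calm on most scales around many days.

**Lemma 1** *Consider the tree formed by a cell and its descendants down to some level. For $\epsilon>0$ and an internal node $v$ with children $c$, let*
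$$\omega(v)=\min\{1,\ \max_c|f(c)-f(v)|/\epsilon\}.$$
*There is a random walk $\mu$ from the root to a leaf, with all transition probabilities at least $1/16$, such that*
$$\mathrm{KL}(\mu\|\text{uniform})\le 1/\epsilon,\qquad E_\mu\sum_{v\text{ on the path}}\omega(v)^2\le16/\epsilon.$$

**Proof.** At $v$ let $\kappa=\max\{\epsilon,\max_c|f(c)-f(v)|\}$ and $\sigma^2=\frac18\sum_c(f(c)-f(v))^2$. Move to $c$ with probability
$$\frac18\Big(1+\frac{f(c)-f(v)}{2\kappa}\Big).$$
The expected increase in $f$ is $\gamma=\sigma^2/(2\kappa)$. The relative entropy of this step is at most its chi-square divergence, $\sigma^2/(4\kappa^2)\le\gamma/\epsilon$. Also $\omega(v)^2\le8\sigma^2/\kappa^2\le16\gamma/\epsilon$. Since $f$ lies in $[0,1]$, the expected increases sum to at most 1. ∎

### 3.1 The Fixed-Length Test

Let $L=\lfloor\frac13\log_8t\rfloor$, $w=8^L$ and $g=0$. The first $w^3$ days form $w$ cells of level $2L$, which we call *blocks*. The cells of level $L$ are the *leaves*.

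**The Problem** Score one candidate, using one block.

**Requirements** Up to sampling error, the score equals the candidate's advantage plus a bias that does not depend on the candidate.

**The Test** Let $T$ be the first day of a uniformly random leaf of the block. Flip controls before $T$, and the candidate from $T$ to the end of the block. For $L\le k<2L$ let $I_k$ be the level-$k$ cell containing $T$, and put
$$D_k(y)=\begin{cases}\Delta y(I_k)-\Delta y(I_k+4)&\text{if $I_k$ has position 1 or 2,}\\ \Delta y(I_k)-\Delta y(I_k-4)&\text{if $I_k$ has position 5 or 6,}\\ +\infty&\text{otherwise.}\end{cases}$$
The score $Z(y)$ is the $\lceil L/8\rceil$-th smallest of these $L$ values.

By (1), $Z(f^T)=a+\beta$, where $\beta=Z(f)$ is the bias.

**Lemma 2** *There is a constant $C_0$ such that, for large $L$ and every block,*
$$P(\beta>0)\le e^{-L/32},\qquad P(\beta\ge-C_0/L)\ge e^{-L/256}.$$

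**Proof.** Choose the leaf by descending from the root. Exchanging positions 1 and 5, or 2 and 6, reverses the sign of $D_k(f)$. So at each step at least two of the eight children give $D_k(f)\le0$. The number of such levels therefore dominates a binomial variable with parameters $L$ and $1/4$. If $\beta>0$ this number is below $L/8$, and Hoeffding's inequality gives the first bound.

Next apply Lemma 1 with $\epsilon=17\cdot512/L$. Let $X$ count the nodes on the path with $\omega(v)=1$. By (2), a uniform path has $Ee^{-X}\ge e^{-17/\epsilon}=e^{-L/512}$. Hence
$$P(X<L/8)\ge e^{-L/512}-e^{-L/8}\ge e^{-L/256}.$$
Whenever the parent of $I_k$ has $\omega<1$ we have $D_k(f)\ge-4\epsilon$. So $X<L/8$ implies $\beta\ge-4\epsilon$. ∎

### 3.2 An Algorithm Using the Fixed-Length Test

Taking the highest of many scores selects partly for advantage and partly for bias. By Lemma 2 the highest bias is confined to a range of width $O(1/L)$. So for most sizes of the pool, enlarging it $n$-fold can add very little bias. The algorithm picks the size at random.

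**Algorithm 1 DriftExpert**
Input: *$t$ and $n$.*

> Let $M_0=\lceil e^{L/128}\rceil$ and $Q=\lfloor L/(128\ln n)\rfloor$.
> Draw $j$ uniformly from $\{1,\ldots,Q\}$ and set $M=M_0n^j$.
> Choose $M$ distinct blocks uniformly at random.
> Test a new candidate in each, and flip controls on all other days.
> Output the candidate with the highest score.

**Theorem 2** *For large $t$ and $2\le n\le t^{1/1000}$, algorithm* **DriftExpert** *finds a coin of expected error rate at most $b_n+O(\ln n/\ln^2t)$.*

**Proof.** The assumptions give $Q\ge1$ and $M\le2e^{L/64}\le w$. Put all the blocks in random order, draw a start day in each, and let the algorithm use the first $M$. The biases $\beta_i$ are exchangeable and independent of the advantages $a_i$. Put $\beta_i'=\min(\beta_i,0)\in[-2,0]$ and
$$u(M)=E\max_{i\le M}\beta_i'.$$

Fix $M$. Except with probability $2e^{-L/64}+2w^2e^{-2\sqrt w}$, all $M$ biases are at most 0 and every leaf average is within $w^{-1/4}$ of its mean. Each score is then within $4w^{-1/4}$ of $a_i+\beta_i'$. Consequently
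$$E\,a_{\rm out}\ge E\max_{i\le M}(a_i+\beta'_i)-u(M)-e^{-\Omega(L)}.$$

Split the candidates into $n$ equal groups. Take the one with the highest $\beta'$ from each group, and among these take the one with the highest advantage. The $n$ advantages are independent draws and are independent of the biases, so the winning group is also independent of the biases. Thus
$$E\max_{i\le M}(a_i+\beta_i')\ge\bar r-b_n+u(M/n).$$
It follows that $E\,r_{\rm out}-b_n\le u(M)-u(M/n)+e^{-\Omega(L)}$.

The average over $j$ telescopes and is at most $-u(M_0)/Q+e^{-\Omega(L)}$. Given the blocks, the biases are independent, so Lemma 2 gives
$$-u(M_0)\le C_0/L+2(1-e^{-L/256})^{M_0}=O(1/L).$$
The excess is therefore $O(1/(LQ))=O(\ln n/L^2)$. ∎

## 4 A Faster Test for Experts

When $n$ is close to $t$, we can afford only a few trials per candidate on average, although a promising candidate must be followed through ever longer time scales. Even a constant-factor loss per scale would be too expensive. This section gives a test whose total loss does not depend on the number of scales.

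Throughout, $1/\epsilon$ is a sufficiently large integer. We work in a *round* of $w=8^L$ days, with a new value of $L$ chosen below. We number these days $1,\ldots,w$ and, for the analysis, extend $f$ from them periodically.

### 4.1 The Sequential Drop Test

For a family $\mathcal C$ of cells, define its *weight* in a cell $I$ by
$$\mathcal C[I]=\max\{(|J|/|I|)^2:\ J\in\mathcal C,\ J\subseteq I\},$$
with value 0 if there is no such $J$.

**The Problem** Given a threshold $\theta$, test a candidate who starts on day $T$. He is *good* if $a\ge\theta+5\epsilon$ and *bad* if $a\le\theta-11\epsilon$.

**Requirements** Averaged over $T$, a bad candidate uses $\epsilon^{-O(1)}$ trials, and a good candidate escapes rejection with probability at least $2^{-O(1/\epsilon)}$.

**The Test** Draw an offset $g$ uniformly from $\{0,\ldots,w-1\}$ and an *allowance* $A$ from the exponential distribution of mean 1. Let $I_k$ be the level-$k$ cell containing $T$, and let $\mathcal O$ be the family of cells with observed drop $\Delta y\ge5\epsilon$. In stage $k=0,1,\ldots$, flip the candidate until the end of $I_k+24$ and then charge him
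$$\pi_k=7\cdot\mathbf 1[\Delta y(I_k)<\theta]+\sum_{2\le|i|\le23}\mathcal O[I_k+i].$$
Reject him as soon as his total charge exceeds $A$.

The candidate pays when the record fails to drop at his own start. He also pays for nearby drops that he could not have caused. Completing stage $k$ takes more than $24\cdot8^k$ and at most $25\cdot8^k$ flips in all, so only stages $k\le L-2$ can be completed in a round.

We first study two idealized charges that involve no sampling error. Let $\mathcal S$ consist of the cells of level 0 and the cells with $\Delta f\ge8\epsilon$. Let $\mathcal R$ consist of the cells with $|\Delta f|\ge2\epsilon$. Define
$$\pi_k^*=7\cdot\mathbf 1[I_k\notin\mathcal S]+\sum_{2\le|i|\le23}\mathcal S[I_k+i],\qquad G_k=\max_{|i|\le23}\mathcal R[I_k+i].$$
Roughly, a bad candidate pays at least $\pi_k^*$ and a good one at most $51G_k$. Both quantities have period $w$ in $T$. Let $V=\{g+1,\ldots,g+w\}$, a cell of level $L$.

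**Lemma 3** *Let $W_k(T)=\exp(-\sum_{j<k}\pi_j^*)$. Then*
$$E_g\sum_{T=1}^w\sum_{k=0}^{L-1}8^kW_k(T)=O(w/\epsilon^2).$$

**Proof.** Fix $g$. For a cell $I$ of level $k$ put
$$z(I)=\tfrac13\,e^{-7\cdot\mathbf 1[I\notin\mathcal S]}\sum_{T\in I}W_k(T),$$
so that
$$\tfrac13\sum_{T\in I}W_{k+1}(T)=z(I)\exp\Big(-\sum_{2\le|i|\le23}\mathcal S[I+i]\Big).\tag{3}$$
We show by induction on the level that
$$z(I-1)+z(I)+z(I+1)\le1,\qquad z(I)\le\mathcal S[I].\tag{4}$$
At level 0 we have $z(I)=1/3$ and $\mathcal S[I]=1$.

Take three consecutive cells of level $k+1$, and let $Z$ be the sum of $z$ over their 24 children. A child $I$ and its two neighbors contribute at most 1 to $Z$. Every other child is $I+i$ with $2\le|i|\le23$, and contributes at most $\mathcal S[I+i]$. So the exponential in (3) is at most $e^{1-Z}$. The three cells therefore have total $z$ at most $Ze^{1-Z}\le1$, which is the first claim.

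If a cell $I'$ of level $k+1$ is in $\mathcal S$, then $z(I')\le1=\mathcal S[I']$. Otherwise, taking maxima over its children,
$$z(I')\le8e^{-7}\max_I\mathcal S[I]\le\tfrac1{64}\max_I\mathcal S[I]=\mathcal S[I'].$$
This proves (4).

By periodicity we may sum over $T\in V$. By (3) and (4), the double sum in the lemma is at most
$$w+24\sum_I|I|\,\mathcal S[I]\ \le\ w+28\sum_{J\in\mathcal S}|J|\ \le\ 29w+\epsilon^{-2}\sum_J|J|\,(\Delta f(J))^2,$$
where all sums run over proper subcells of $V$. The first inequality holds because $J$ contributes at most $8^{-j}|J|$ through its ancestor $j$ levels up.

Now let $g$ be random. Given the cells of level $k$, each has both neighbors inside its own parent $v$ with probability $3/4$. In that case
$$(\Delta f(J))^2\le2(f(J-1)-f(v))^2+2(f(J+1)-f(v))^2.$$
Hence
$$\tfrac34\,E_g\sum_J|J|(\Delta f(J))^2\le4\,E_g\sum_J|J|\big(f(J)-f(\text{parent of }J)\big)^2\le4w,$$
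by the orthogonality of martingale increments. ∎

**Lemma 4** *Let $G=\sum_{k=0}^{L-2}G_k$. For $T$ and $g$ independent and uniform, $Ee^{-51G}\ge e^{-O(1/\epsilon)}$.*

**Proof.** Let $\mu$ be the following law of $(g,T)$. Draw $g$ uniformly, follow the walk of Lemma 1 from $V$ down to a single day, and reduce that day modulo $w$. The relative entropy of $\mu$ from the uniform law is at most $1/\epsilon$. By (2), it suffices to show that $E_\mu G=O(1/\epsilon)$.

For a cell $v$ put
$$\chi(v)=\max_{\text{cells }J\subseteq v}\frac{|J|}{|v|}\min\{1,|f(J)-f(v)|/\epsilon\}.$$
The triangle inequality gives $\chi(v)\le\frac18(\omega(v)+\max_c\chi(c))$. Since the walk visits each child with probability at least $1/16$,
$$\chi(v)^2\le\tfrac1{32}\omega(v)^2+\tfrac12E_\mu[\chi(c)^2\mid v].$$
Summing along the path and using Lemma 1, we get
$$E_\mu\sum_{k=0}^L\chi(I_k)^2\le1/\epsilon.\tag{5}$$

Let $\xi_k$ be 1 if $I_{k+1}$ has position 3 or 4, and 0 otherwise. If $\xi_k=1$, then $I_{k+2}$ contains $I_k+i$ for all $|i|\le24$. If also $G_k>0$, take a cell $J\in\mathcal R$ attaining $G_k$. Both its neighbors lie in $I_{k+2}$, and the average of $f$ on one of them differs from $f(I_{k+2})$ by at least $\epsilon$. So in all cases
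$$\xi_kG_k\le8^4\chi(I_{k+2})^2.\tag{6}$$

Under the uniform law, and for fixed $T$, the positions of $I_0,\ldots,I_{L-1}$ are independent and uniform. Those of $I_0,\ldots,I_k$ determine $G_0,\ldots,G_k$ and $\xi_0,\ldots,\xi_{k-1}$. Given them, $e^{-\xi_kG_k}$ has mean $1-\frac14(1-e^{-G_k})\le e^{-G_k/8}$, since $G_k\le1$. Therefore
$$E\exp\sum_{k=0}^{L-2}(G_k/8-\xi_kG_k)\le1.$$
By (2), (5) and (6), $\frac18E_\mu G\le1/\epsilon+8^4/\epsilon$. ∎

### 4.2 An Algorithm Using the Sequential Drop Test

The test treats the days before $T$ as control days, but some were used by earlier candidates. We start a test only when these are too sparse to matter.

A *test day* is a day on which a candidate is flipped. An interval of the round is *crowded* if more than a fraction $\epsilon$ of its days are test days. For a day $T$, let $\lambda_k$ be the length of the longest crowded interval among the previous $25\cdot8^k$ days, or 0 if there is none. A round will allow at most $h$ test days. Day $T$ is *ready* if no test is running, $2h<T\le w-h$, and
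$$\sum_{k\ge0}(\lambda_k/8^k)^2\le1.\tag{7}$$
A completed stage has $25\cdot8^k\le2h$, so a test started on a ready day looks only at days of its own round. Below, $C_1$ is a sufficiently large absolute integer.

**Algorithm 2 SeqDriftExpert**
Input: *$t$ and $\epsilon$.*

> Let $w$ be the largest power of 8 not exceeding $\epsilon t/3$.
> Let $H=2^{C_1/\epsilon}$, $h=w/H^2$ and $q=H^{-4}$.
> For each multiple $\theta$ of $\epsilon$ in $(-2,1]$, run a round of $w$ days. On each day:
> - If the day is ready, then with probability $q$ start testing a new candidate with threshold $\theta$.
> - If a test is running, flip its candidate. Otherwise flip a control.
> - If there have now been $h$ test days, nominate the candidate of a uniformly random one of them, and flip controls for the rest of the round.
>
> Output the nominee with the largest $\theta$, or any coin if there is no nominee.

**Theorem 3** *If $t\ge nH^6$, algorithm* **SeqDriftExpert** *finds a coin of expected error rate at most $b_n+21\epsilon$. Hence $\rho(n,t)=O(1/\ln(t/n))$ for all $n\le t/2$.*

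The idea of the proof is that bad candidates use too few days to be nominated, while a single good candidate who is never rejected forces a nomination.

To analyze a round, we draw its randomness in advance. Let $Y_s$, for all integers $s$, be independent outcomes with means $f_s$; these are used on control days. Independently, attach to each day $T$:

- a flag, raised with probability $q$, which starts a test if $T$ is ready;
- a candidate and his outcomes on all days $s\ge T$;
- an offset and an allowance.

The *clean record* $y^T$ consists of $Y$ before $T$ and this candidate's outcomes from $T$ on. Let $\mathcal N$ consist of the cells of level 0 and the cells with $|\Delta y^T-\Delta f^T|>\epsilon$. Put
$$\nu_k=\max_{|i|\le23}\mathcal N[I_k+i],\qquad \nu=\sum_{k=0}^{L-2}\nu_k.$$

**Lemma 5** *Given the candidate's advantage and offset, $Ee^{51\nu}=O(\epsilon^{-120})$. If he starts on a ready day and completes stages $0,\ldots,k-1$, then his total charge is at least $\sum_{j<k}\pi_j^*-51(\nu+1)$ if he is bad, and at most $51(G+\nu+1)$ if he is good.*

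**Proof.** By Hoeffding's inequality, a cell $J$ of positive level is in $\mathcal N$ with probability at most $2e^{-\epsilon^2|J|}$. Let $k^*$ be the last $k$ with $\nu_k\ge8^{-k}$, so that $\nu\le k^*+2$. For $k\ge1$, the event $k^*=k$ requires a member of $\mathcal N$ of length at least $8^{k/2}$ among fewer than $100\cdot8^k$ cells. So
$$P(k^*=k)\le200\cdot8^k\exp(-\epsilon^28^{k/2})=O(\epsilon^{-120}8^{-29k}),$$
using $e^{-x}=O(x^{-60})$. Since $8^{29}>e^{51}$, the first claim follows.

Stage $j$ examines $I_j$ and the subcells of $I_j+i$ for $2\le|i|\le23$. Each neighbor of an examined cell lies wholly before or wholly after $T$. Call an examined cell *unreliable* if it is in $\mathcal N$ or has a crowded neighbor before $T$. Unreliable cells satisfy
$$(|J|/8^j)^2\le e_j:=\nu_j+(\lambda_j/8^j)^2,$$
and $\sum_je_j\le\nu+1$ by (7).

The actual record differs from the clean record only on earlier test days. So a reliable cell has $|\Delta y-\Delta f^T|\le3\epsilon$. By (1) this has three consequences.

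- A reliable examined cell other than $I_j$ is in $\mathcal O$ if it is in $\mathcal S$, and is in $\mathcal R$ if it is in $\mathcal O$.
- If $I_j$ is reliable and not in $\mathcal S$, a bad candidate has $\Delta y(I_j)<\theta$.
- If $I_j$ is reliable and not in $\mathcal R$, a good candidate has $\Delta y(I_j)\ge\theta$.

The coefficients in $\pi_j$ sum to $7+44=51$. Hence $\pi_j\ge\pi_j^*-51e_j$ for a bad candidate and $\pi_j\le51(G_j+e_j)$ for a good one. Sum over $j$. ∎

The next estimate is a discrete form of the classical bound on Marcinkiewicz's integral (Stein 1970, Chapter I).

**Lemma 6** *In a round with no nominee, only $O(h/\epsilon)$ days are not ready.*

**Proof.** Let $U$ be the union of the crowded intervals at the end of the round. It contains all test days. A minimal cover of $U$ by crowded intervals covers no day three times, so $|U|\le2h/\epsilon$.

Let the maximal runs of $U$ have lengths $u_j$ and distances $\delta_j$ from $T$. Each nonzero $\lambda_k$ is at most some $u_j$ with $\delta_j\le25\cdot8^k$. Summing a geometric series for each run gives
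$$\sum_k(\lambda_k/8^k)^2\le\sum_j1250\,u_j^2/\delta_j^2.$$
So if $T$ is a test day or violates (7), then $\sum_j\min\{1,1250u_j^2/\delta_j^2\}\ge1$, where a term with $\delta_j=0$ counts as 1. The $j$-th term, summed over all $T$, is $O(u_j)$. There are thus $O(|U|)$ such days. The ends of the round account for $3h$ more. ∎

**Lemma 7** *A round nominates a bad candidate with probability at most $1/H$. If a new coin is good with probability $\alpha$, the round has no nominee with probability at most $\epsilon+\exp(-\alpha w/H^5)$.*

**Proof.** By Lemma 5, the number of days spent on a bad candidate starting at $T$ is at most
$$25\cdot\mathbf 1[T\text{ is flagged}]\sum_{k=0}^{L-1}8^k\,\mathbf 1\Big[A\ge\sum_{j<k}\pi_j^*-51(\nu+1)\Big].$$
This bound does not involve the behavior of earlier candidates. Since $P(A\ge x)\le e^{-x}$, Lemmas 5 and 3 bound its expected sum over $T$ by $O(qw\epsilon^{-122})\le qHw$. A bad candidate is therefore nominated with probability at most $qHw/h=1/H$.

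Call $T$ *lucky* if it is flagged, its candidate is good, $A\ge51(G+1/\epsilon+1)$, and $\nu\le1/\epsilon$. A candidate who starts on a lucky, ready day is never rejected. Since $T\le w-h$, the round then has a nominee.

Let $\bar p_T\le q\alpha$ be the probability of the first three conditions for luck. By Lemma 4, for $C_1$ large,
$$\sum_T\bar p_T\ge4q\alpha w/H.$$
Let $p_T=P(T\text{ is lucky}\mid Y)$. The first three conditions are independent of $Y$, so $p_T\le\bar p_T$. By Lemma 5, $\nu>1/\epsilon$ has probability at most $\epsilon/2$ given the advantage and offset, so $E(\bar p_T-p_T)\le\epsilon\bar p_T/2$. By Markov's inequality, with probability at least $1-\epsilon$ the sequence $Y$ satisfies
$$\sum_Tp_T\ge2q\alpha w/H.$$

Fix such a $Y$. If there is no nominee, then no ready day is lucky. Moreover, by Lemma 6, at most $w/H$ days are not ready, so the $p_T$ of the ready days sum to at least $q\alpha w/H$. Given $Y$, readiness of $T$ depends only on variables attached to earlier days, and its luck is independent of those variables. Thus
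$$\exp\Big(\sum_{\text{ready }T'\le T}p_{T'}\Big)\cdot\mathbf 1[\text{no ready }T'\le T\text{ is lucky}]$$
is a supermartingale starting at 1. The probability of no nominee is at most $\exp(-q\alpha w/H)$. ∎

**Proof of Theorem 3.** We have $w\ge\epsilon nH^6/24\ge H^2$, so $h$ is an integer. Choose $a^*$ with
$$P(a\ge a^*)\ge\epsilon/n\ge P(a>a^*).$$
The best of $n$ coins exceeds $a^*$ with probability at most $\epsilon$, so $\bar r-b_n\le a^*+\epsilon$.

Let $\theta^*$ be the largest multiple of $\epsilon$ not exceeding $a^*-5\epsilon$. In its round $\alpha w/H^5\ge\epsilon^2H/24$, so that round has a nominee except with probability $2\epsilon$. The probability that any round nominates a coin that is bad for its own threshold is at most $3/(\epsilon H)\le\epsilon$.

Outside these events, the output has advantage at least $\theta^*-11\epsilon\ge a^*-17\epsilon$. Hence $E\,a_{\rm out}\ge a^*-20\epsilon$, which is the first claim. For the second take $1/\epsilon=\lfloor\log_2(t/n)/(6C_1)\rfloor$. If this integer is not sufficiently large, then $t/n$ is bounded and $\rho\le1$ suffices. ∎

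The upper bound of Theorem 1 now follows from Theorem 2 when $n\le t^{1/1000}$, and from Theorem 3 otherwise. Bounded values of $t$ are absorbed in the constant.

## 5 Comparison with Other Algorithms

### 5.1 A Limit for All Algorithms

**Theorem 4** *Let $n\ge2$ and $m=t/n\ge2$. Then $\rho(n,t)=\Omega(\min\{\ln n,\ln m\}/\ln^2m)$.*

Since $\ln t=\ln n+\ln m$, this is the lower bound of Theorem 1.

**Proof.** Let $w=2^\ell$ be the least power of 2 that is at least $100m^2$. Put
$$\Lambda=\min\{n,m\}^{1/8},\qquad\delta=\frac{\ln\Lambda}{192\,\ell^2}\le\frac1{16}.$$
A coin is *good*, with rate $\frac12-\delta$, with probability $1/n$. Otherwise its rate is $\frac12$. Then $b_n\le\frac12-0.63\,\delta$.

Give each dyadic interval of length at most $w$ an independent variable $\zeta$ with density proportional to $e^{-64\ell|\zeta|}$. Let $X_s$ be the sum of the $\ell+1$ variables whose intervals contain $s$. Set $d_s=[X_s]$, where brackets denote truncation to $[-\frac14,\frac14]$. Since $Ee^{32\ell\zeta}=4/3$,
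$$P(|X_s|>1/16)\le2(4/3)^{\ell+1}e^{-2\ell}\le1/w.$$
An interval $I$ of at most $w$ days is a disjoint union of at most $3\ell$ dyadic intervals. Shifting their variables by $\delta$ shows that the density $p$ of $(X_1,\ldots,X_t)$ satisfies
$$p(x+\delta\mathbf 1_I)\le\Lambda\,p(x).\tag{8}$$

Realize the flips with independent uniform variables $U_s$, so that a coin of rate $r$ fails if $U_s\le r+d_s$. Now consider a modified game with the same randomness. Let $x_s=X_s-\delta$ if day $s$ is one of the first $w$ days of a good coin, and $x_s=X_s$ otherwise. The flip fails if $U_s\le\frac12+[x_s]$.

Call a coin *exposed* if, in the modified game, it is flipped more than $w$ times or on a day with $|x_s|>1/8$. The two games coincide unless a good coin is exposed. The expected number of exposed coins is at most $2t/w$.

Fix the algorithm's random bits and the $U_s$. Its run in the modified game is then a function of $x$. Let $I_j(x)$ be the interval consisting of the first $w$ days of coin $j$, or all its days if there are fewer. Whether $s\in I_j(x)$ depends only on $x_1,\ldots,x_{s-1}$. So, given which coins are good, $x$ has density
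$$p\Big(x+\delta\sum_{j\text{ good}}\mathbf 1_{I_j(x)}\Big).$$
By (8), making coin $i$ good multiplies this density by at most $\Lambda$. Given $x$, coin $i$ is therefore good with probability at most $\Lambda/n$.

The output and the exposed coins are determined by $x$. Hence the output of the real game is good with probability at most
$$\frac\Lambda n\Big(1+\frac{2t}w\Big)\le n^{-7/8}+\frac{2m^{9/8}}{100m^2}<0.57.$$
The excess over $b_n$ is at least $0.06\,\delta$ on average over $d$, and so for some fixed $d$. ∎

### 5.2 A Limit for Fixed Schedules

An algorithm has a *fixed schedule* if it chooses the days on which it changes coins, possibly at random, without looking at any outcome. **DriftExpert** is an example.

**Theorem 5** *Fix $0<\gamma\le1/3$. For large $t$ and $t^{2/3+\gamma}\le n\le t$, every algorithm with a fixed schedule has $E\,r_{\rm out}\ge b_n+\gamma/16$ for some $F$ and $d$.*

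**Proof.** Let $K=\lceil1/\gamma\rceil$, and use the coins of the preceding proof with $\delta=1/(2K+2)\ge\gamma/4$. Put $w=10t/n$ and $p=10(K+1)/n$. Give each interval $I$ of at most $w$ days an independent Poisson number $N_I$ of decoys, with mean $p$. Let
$$X_s=\sum_{I\ni s}N_I,\qquad d_s=-\delta\min\{X_s,K\}.$$
Each $X_s$ is Poisson with mean at most $pw^2=O(Kt^{-3\gamma})$. So some $X_s$ exceeds $K$ with probability at most $t(pw^2)^{K+1}=o(1)$. Outside this event, the game coincides with a modified game whose failure probability on day $s$ is
$$\max\{0,\ \tfrac12-\delta X_s-\delta\,\mathbf 1[\text{the coin is good}]\}.$$

Condition on the schedule. At most $n/10$ coins get more than $w$ days, and the probability that any of them is good is at most $0.1$. For every other tested coin, with interval $I$, put $N_I'=N_I+\mathbf 1[\text{the coin is good}]$. Reveal these numbers, the remaining $N_I$, and the rates of the long-tested coins. This information determines all failure probabilities in the modified game, so its flips reveal nothing further.

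Given $N'_I=k$, the odds that the coin is good are $k/((n-1)p)$. This is at most $0.2$ when $k\le K+1$, and a larger $k$ occurs only if some $X_s$ exceeds $K$. An untested coin is good with probability $1/n$. So the output is good with probability at most $0.3+o(1)$, and the excess over $b_n$ is at least $\delta/4$ for some fixed $d$. ∎

At $n=t/\ln^2t$, the excess of **SeqDriftExpert** tends to zero, while the worst-case excess of every fixed schedule stays above a constant. To make the excess tend to zero, a fixed schedule needs at least $n^{3/2-o(1)}$ trials. The sequential test needs only that $t/n$ tend to infinity.

## 6 Conclusions

A good expert can be picked from a sequence even when the difficulty of the trials changes arbitrarily and no expert can be retested. Theorem 1 gives the best possible guarantee, up to constants, for all $2\le n\le t/2$. The cost per expert stays bounded as $n$ grows, but it becomes exponential in $1/\epsilon$, whereas it is polynomial in an unchanging world. Our constants are large, and we make no claim that the algorithms are practical.

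Bergman and Rivest asked for a proof that their sequential algorithm beats their fixed-length one. We have not compared those two algorithms. Theorems 3 and 5 do show that, in a changing world, sequential testing beats every fixed schedule by a polynomial factor.

The main question left open concerns worlds that preserve only the ranking of the experts, while the differences between them vary from day to day. Our lower bounds apply there, but both algorithms use the fact that an expert's advantage is constant.
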